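# The Price of Convexity in Kernel-Based Nonlinear System Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel-based identification confines nonconvex optimization to a few hyperparameters and then obtains the model from linear equations. We determine what this costs when the system is nonlinear and its state is not measured. Consider state-space systems of order $n$, smoothness $s$ and contraction factor $\rho$. The best worst-case error attainable from $N$ data, by any kernel with few hyperparameters tuned by any rule, is $\exp(-(s+o(1))\sqrt{2\log(1/\rho)\log N})$. This is slower than every power of $N$, already for first-order NARMAX models, although nonconvex estimators converge at a polynomial rate. More generally, we find the exact trade-off between the sample size and the number of hyperparameter bits. The threshold for reaching accuracy $\epsilon$ with polynomially many data is $\epsilon^{-(n+1)/s^2+o(1)}$ bits. With suitable kernels, marginal likelihood maximization attains the whole trade-off curve. Finally, every method with few hyperparameters converges at a polynomial rate only on a meager set of systems.**

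***Index Terms*—Fading memory, Gaussian processes, kernel-based methods, marginal likelihood, nonlinear system identification, nonlinear widths, sample complexity.**

## I. Introduction

Two strategies compete in black-box identification. Prediction error methods [1] fit a parametrized model and accept a nonconvex problem with as many unknowns as the model has. Kernel-based methods optimize only a few hyperparameters, after which the estimate is available in closed form. The second strategy has been very successful for linear systems [2].

Pillonetto, Quang and Chiuso [3] carried it over to nonlinear systems. Their covariance is a sum of Gaussian kernels that act on sliding windows of past data and have exponentially decreasing weights. The window length and at most eight real hyperparameters are tuned by marginal likelihood. The formulation is meant to include NARMAX models [4], whose predictors depend on the entire past. This raises a basic question. Can the nonconvexity of nonlinear identification be confined to a few variables without a serious loss of accuracy, by this kernel or by a better one?

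The available theory leaves this open. Consistency of regularized estimators is studied in [5], and [6] gives rates for nonparametric least squares with measured regressors. Fading-memory systems [7] with a Lipschitz bound and exponential weights have metric entropy $\exp(\Theta(\log^2(1/\epsilon)))$, as shown in [8]. That class is therefore hard for every estimator, but systems of fixed order form a very small part of it.

Lower bounds specific to linear methods are known for targets of growing dimension [9]–[11] and, for the neural tangent kernel, of growing depth [12]. The closest result is due to Giordano, Ray and Schmidt-Hieber [13]. They prove that every fixed Gaussian prior loses a power of the sample size on static generalized additive models. Their lower bound is itself a polynomial rate, and it does not allow hyperparameters to be learned from data.

Here we answer the question for smooth contractive state-space systems of fixed order. With few hyperparameters, no kernel attains any polynomial rate. We compute the logarithm of the required sample size, including its leading constant, for every polynomial budget of hyperparameter bits. We also show that the failure of polynomial convergence is typical in the sense of Baire category.

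Several tools come from earlier work. Approximation by the best member of a finite family of linear spaces is Temlyakov's nonlinear Kolmogorov width [14]. Bounding the projection of a random target through its covariance is the method behind [9]–[11]. Rejection sampling from shared proposals is used as in [15], and our upper bound is a hyperbolic cross construction [16]. The new elements are a family of systems in which one unknown nonlinearity acts independently at many lags, and a matching expansion of the predictor along the dynamics.

Section II formulates the problem and Section III states the main results. Section IV develops the lower bound, and Section V describes kernels that attain it. Section VI concludes. All proofs are in the Appendix.

### Notation

Logarithms are natural and $x_+=\max(x,0)$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $[x]_1$ is the first component of $x$. The Jacobian of $f$ with respect to $x$ is $f_x$. The past input at time $t$ is $u^t=(u_{t-1},u_{t-2},\ldots)$. Throughout,

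$$L=\log(1/\epsilon),\qquad a=\log(1/\rho),$$

and limits refer to $\epsilon\to0$, possibly along a sequence. Positive constants $c,C$ may change from line to line. They may depend on quantities that are held fixed, but never on $\epsilon$ or on the unknown system.

## II. Problem Statement

Fix integers $n,s\ge1$ and numbers $\rho\in(0,1)$, $\eta>0$. The data come from

$$x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t)+e_t,\qquad t\in\mathbb Z, \tag{1}$$

where the state $x_t\in\mathbb R^n$ is not measured. The inputs are i.i.d. with a bounded density on $[0,1]$. The $e_t$ are i.i.d. $\mathcal N(0,\eta^2)$ and independent of the input.

Let $\Sigma$ be the set of pairs of $C^s$ maps $f:\mathbb R^{n+1}\to\mathbb R^n$, $h:\mathbb R^n\to\mathbb R$ such that

- $\|f_x\|\le\rho$, $\|f(0,0)\|\le1$ and $|h|\le1$;
- all partial derivatives of orders $1,\ldots,s$ of $h$ and of the components of $f$ have modulus at most one.

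Put $R=(3+\sqrt n)/(1-\rho)$. Let $X$ and $X'$ be the closed balls of radii $R$ and $R+1$ about the origin. Each $f$ maps $X'\times[0,1]$ into the ball of radius $R-1$. By contraction, (1) has a unique bounded state trajectory, and $x_t\in X$ is a function of $u^t$. The optimal predictor is thus

$$\mathbb E[y_t\mid u^t,y_{t-1},y_{t-2},\ldots]=h(x_t)=:F(u^t).$$

We write $\mu$ for the law of $u^t$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

*Definition 1:* Let $z_t=(u^t,y_{t-1},\ldots,y_{t-T})$. A *kernel-based estimator of type $(N,b,T)$* uses a family $\{K_\theta\}_{\theta\in\Theta}$ of at most $2^b$ measurable kernels, each bounded when its output arguments are bounded. From the data $\{z_t,y_t\}_{t=1}^N$ it returns

$$\hat F(z)=\sum_{t=1}^N c_tK_{\hat\theta}(z,z_t), \tag{2}$$

where $\hat\theta$ and $c_1,\ldots,c_N$ are arbitrary measurable functions of the data.

Thus $b$ counts the hyperparameter bits and $T$ is the output memory. The input memory is unlimited. The family may depend on $N$, $\Sigma$, $\eta$ and $\mu$. Performance is measured by the excess prediction error on an independent test record,

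$$\mathcal R=\mathbb E\big[(\hat F(z_0^{\rm test})-F(u^{0,\rm test}))^2\big]. \tag{3}$$

Let $N^*(\epsilon,b,T)$ be the least $N\ge1$ for which some estimator of type $(N,b,T)$ has $\mathcal R\le\epsilon^2$ on all of $\Sigma$.

*Remark 1:* Real hyperparameters are covered by rounding. Suppose that $d$ of them range over a cube of side $H\ge1$, and that $K_\theta$ is $H$-Lipschitz in $\theta$ for the maximum norm, uniformly in its arguments. Suppose also that the $c_t$ are those of a posterior mean with noise variance at least $1/H$. Then $\sum_t|c_t|\le H\sqrt N\|y\|$, where $y=(y_1,\ldots,y_N)$.

Keeping the $c_t$ and rounding $\hat\theta$ to a grid of mesh $(NH)^{-2}$ changes $\sqrt{\mathcal R}$ by $O(1/N)$. This gives $b=O(d\log(NH))$. The same estimate permits dropping the tail of an exponentially weighted kernel. In particular, the Gaussian mixture of [3] is covered with $b$ and $T$ polylogarithmic in $N$, provided that its window length, the time constant of its weights and $\log H$ are polylogarithmic.

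*Remark 2:* Some limit on $T$ is necessary. With unlimited output memory, a single kernel evaluation could hide a complete nonconvex identification performed on the past of the test record.

## III. The Trade-Off Between Data and Hyperparameters

### A. Exact Sample Complexity

For $\gamma\ge0$ define

$$\kappa(\gamma)=\frac{\nu(\nu+2\gamma)}{2\log(1/\rho)},\qquad \nu=\Big(\frac1s-s\gamma\Big)_+. \tag{4}$$

This function is continuous, and it is positive exactly when $\gamma<1/s^2$.

*Theorem 1:* Let $\gamma\ge0$, $1+b=\epsilon^{-(n+1)\gamma+o(1)}$ and $1+T=\epsilon^{-o(1)}$. Then

$$\lim_{\epsilon\to0}\frac{\log N^*(\epsilon,b,T)}{\log^2(1/\epsilon)}=\kappa(\gamma). \tag{5}$$

If $\gamma>1/s^2$, then $N^*\le\epsilon^{-C}$ for small $\epsilon$. The upper bounds are attained with $T=0$ by a Gaussian posterior mean whose hyperparameter maximizes the marginal likelihood. ■

*Corollary 1:* If $b$ and $T$ are at most polylogarithmic in $N$, then

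$$\inf_{\hat F}\ \sup_{\Sigma}\sqrt{\mathcal R}=\exp\Big(-(s+o(1))\sqrt{2\log(1/\rho)\log N}\Big) \tag{6}$$

as $N\to\infty$, where the infimum is over estimators of type $(N,b,T)$. ■

The rate (6) is slower than every power of $N$ for every finite smoothness, and it does not involve the order $n$. For $s=1$, the constant $\kappa(0)=1/(2a)$ is also the one that governs the entropy of all Lipschitz fading-memory systems with weights $\rho^k$ [8]. To leading order, a kernel then gains nothing from knowing that the system has a single state.

Describing $(f,h)$ to accuracy $\epsilon$ takes on the order of $P=\epsilon^{-(n+1)/s}$ bits [17]. By Theorem 1, a polynomial sample size allows the nonconvex search to be reduced to $P^{1/s+o(1)}$ bits, and no further. For $s=1$ the exponent cannot be reduced at all. In that case, for $\gamma\le1$, the trade-off reads

$$\log^2\frac1\epsilon\ \sim\ 2a\log N^*+\Big(\frac{\log(1+b)}{n+1}\Big)^2.$$

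An informal count explains (4). A ripple of height $\epsilon$ in $h$ can have frequency $\omega=\epsilon^{-1/s}$. The available bits describe $f$ on a grid of mesh $\delta=\epsilon^\gamma$, leaving an uncertainty $\delta^s$ in its values and $\delta^{s-1}$ in its slopes. Lag $k$ remains unresolved while $\omega\rho^k\delta^s>1$. It then multiplies the number of basis functions needed by $\omega\rho^k\delta^{s-1}$. The product of these factors is $\exp((\kappa(\gamma)+o(1))L^2)$.

### B. Typical Systems

In a worst-case bound the unfavorable system may change with $N$. The next result concerns fixed systems. Give $\Sigma$ the topology of uniform convergence on compact sets of all derivatives up to order $s$. It is then completely metrizable, so the complement of a meager set is dense.

*Theorem 2:* Fix any sequence of estimators of types $(N,b_N,T_N)$ with $1+b_N+T_N=N^{o(1)}$. The systems for which $\mathcal R=O(N^{-\alpha})$ for some $\alpha>0$ form a meager subset of $\Sigma$. ■

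## IV. Limitations Common to All Kernels

### A. Removing the Past Outputs

The functions $K_\theta(\cdot,z_t)$ depend on the unknown system through the outputs contained in $z_t$. Near a given system, this dependence can be removed at a negligible cost in dimension.

*Proposition 1:* Fix $c_0>0$ and the predictor $F^\circ$ of a system in $\Sigma$. Consider estimators of type $(N,b,T)$ with $\log N=O(L^2)$ and $\log(1+T)=o(L)$. For small $\epsilon$ there are random subspaces $V_\theta\subset L^2(\mu)$, $\theta\in\Theta$, of dimension at most $Ne^{o(L^2)}$, whose joint law does not depend on the system. Every system with $\sup|F-F^\circ|\le\epsilon^{c_0}$ and $\mathcal R\le\epsilon^2$ satisfies

$$\mathbb P\big\{\min_\theta\operatorname{dist}(F,V_\theta)\le8\epsilon\big\}\ge0.9.$$

■

### B. Random Functions That Avoid Many Subspaces

A second-moment argument excludes one subspace. To exclude $2^b$ of them we need an exponential bound.

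*Proposition 2:* Let $Z$ be a random complex function in $L^2(\mu)$ with $|Z|\le1$, determined by $M$ independent random vectors. Suppose that changing one vector alters $Z$ only on a set of measure at most $\beta$. Put

$$\Gamma=\sup_{\mathbf u}\int\big|\mathbb E\,Z(\mathbf u)\overline{Z(\mathbf u')}\big|\,d\mu(\mathbf u').$$

If $\Pi$ is the orthogonal projection onto a fixed complex subspace of dimension at most $1/(32\Gamma)$, then

$$\mathbb P\{\|\Pi Z\|_\mu\ge1/2\}\le2\exp\Big(-\frac1{4096M\beta^2}\Big).$$

■

### C. The Unfavorable Systems

We perturb a nominal system $(f^\circ,h^\circ)\in\lambda\Sigma$, where $\lambda<1$. Two kinds of nominal system are used, each with an integer $m$ and an exponent $\gamma$.

- **(L)** $f^\circ(x,u)=\operatorname{diag}(r,r/2,\ldots,r/n)x+\frac u2(1,\ldots,1)^T$ with $0<r<\rho$, and $h^\circ(x)=\frac12\sin([x]_1/R)$. Here $m\in\{1,n+1\}$ and $0<\gamma<1/s^2$.
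- **(P)** $f^\circ$ is polynomial on $X\times[0,1]$, and there $\det f^\circ_x$, as a polynomial in $u$, has a nonzero constant leading coefficient. Here $m=1$ and $\gamma=2/(3s^2)$.

Set

$$\delta=\epsilon^\gamma,\qquad \tau=L^{-2},\qquad \omega=(\epsilon L^3)^{-1/s}.$$

Divide $\mathbb R^{n+1}$ into cells by a grid of mesh $\delta$ in the last $m$ coordinates of $(x,u)$. At most $C\delta^{-m}$ cells $Q$ meet $X\times[0,1]$. Attach to each of them two independent $\mathcal N(0,I_n)$ vectors $\zeta_Q,\xi_Q$.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^m$ and equal to one on $[\tau,1-\tau]^m$. Choose it so that its derivatives of order $j\le s$ are $O(\tau^{-j})$. At the point of $Q$ with relative position $v\in[0,1)^m$, put

$$g(x,u)=\tau^{s+1}\delta^s\chi(v)\,(\zeta_Q+v_m\xi_Q), \tag{7}$$

and put $g=0$ on the remaining cells. Define also

$$h_0=h^\circ,\quad h_1=h^\circ+L\epsilon\cos(\omega[x]_1),\quad h_2=h^\circ+L\epsilon\sin(\omega[x]_1). \tag{8}$$

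Call $g$ *admissible* if all the $\zeta_Q,\xi_Q$ have norm at most $L$. This event has probability tending to one. For admissible $g$, the perturbations (7) and (8) have $C^s$ norm $O(1/L)$. Hence $(f^\circ+g,h_j)\in\Sigma$ for small $\epsilon$.

*Proposition 3:* In both cases there is a constant $\kappa^\circ>0$, equal to $\kappa(\gamma)\log\rho/\log r$ in case (L), with the following property. Suppose that

$$\limsup\frac{\log N}{L^2}<\kappa^\circ,\qquad b\le\delta^{-m}L^{-3},\qquad \log(1+T)=o(L).$$

Then, for small $\epsilon$, every estimator of type $(N,b,T)$ has $\mathcal R>\epsilon^2$ on some system $(f^\circ+g,h_j)$ with $g$ admissible. ■

*Remark 3:* In case (L) with $n=1$, each $h_j$ is invertible on $X$. Then $y_t-e_t$ is a function of $y_{t-1}-e_{t-1}$ and $u_{t-1}$, which is a NARMAX model with all orders equal to one. For $m=1$, which suffices for the lower bound in (6), it is also a Hammerstein–Wiener system with a known linear block.

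*Remark 4:* The proof uses only the span in (2). It therefore applies to any loss or penalty, and to any open-loop design of the training input in $[0,1]$. It also covers multiple kernel learning [18], a direction raised in [3] for avoiding local minima. If $M'$ basic kernels are combined with arbitrary real weights, Proposition 3 holds with $NM'$ in place of $N$.

## V. Kernels That Attain the Bound

### A. Approximation of the Predictors

In the next result the hyperparameter is a coarse model of $f$. The associated linear space accounts for everything this model leaves unexplained.

*Proposition 4:* Fix $\gamma\ge0$ and an integer $J\ge1$. For small $\epsilon$ there are spaces $V_\theta$, $\theta\in\Theta$, of bounded measurable functions of the last $O(L)$ inputs such that:

(i) $\log|\Theta|\le C\epsilon^{-(n+1)\gamma}$, and $|\Theta|=1$ if $\gamma=0$;

(ii) $\log\dim V_\theta\le\big(\kappa(\gamma)+\frac4{aJ}\big)L^2+CL$, and $\log\dim V_\theta\le CL$ if $\gamma>1/s^2$;

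(iii) the predictor of every system in $\Sigma$ is within $CL^J\epsilon$ of some $V_\theta$ in the supremum norm. ■

### B. The Estimator

Suppose we are given at most $2^b$ spaces $V_\theta$ of dimension at most $p$, consisting of bounded functions of the last $\ell$ inputs. For a given $\epsilon\le1/2$, the estimator proceeds in three steps.

(i) Let $\phi_\theta(\mathbf u)$ be the vector of values of an $L^2(\mu)$-orthonormal basis of $V_\theta$. Replace it by zero wherever its squared norm exceeds $p/\epsilon^2$, and set

$$K_\theta(\mathbf u,\mathbf u')=\frac{\eta^2}{N\epsilon^2}\,\phi_\theta(\mathbf u)^T\phi_\theta(\mathbf u'). \tag{9}$$

(ii) With $[S_\theta]_{ij}=K_\theta(u^i,u^j)+\eta^2\mathbf 1_{\{i=j\}}$, maximize the marginal likelihood:

$$\hat\theta\in\arg\min_\theta\ \big\{y^TS_\theta^{-1}y+\log\det S_\theta\big\}.$$

(iii) Return (2) with $(c_1,\ldots,c_N)^T=S_{\hat\theta}^{-1}y$.

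*Proposition 5:* Suppose that $F$ is within $\epsilon$ of some $V_\theta$ in the supremum norm. Then this estimator has $\mathcal R\le C\epsilon^2$ whenever

$$N\ge C\,\ell p\,\epsilon^{-6}\big(b+\log(\ell p/\epsilon)\big). \tag{10}$$

■

## VI. Conclusion

We have determined the statistical cost of convexifying the identification of contractive nonlinear systems. The main findings are these:

- With few hyperparameters the optimal error is (6), and polynomial convergence fails on a generic system.
- The threshold for a polynomial sample size is $\epsilon^{-(n+1)/s^2+o(1)}$ hyperparameter bits, and (5) gives the trade-off below it.
- Marginal likelihood is an optimal tuning rule at this level of precision. The loss comes from the form (2) of the estimate.

The results are asymptotic and do not contradict the good performance on short records reported in [3]. They concern finite smoothness and inputs with a density, so analytic classes and quantized inputs are not covered. The kernels (9) establish attainability, and we make no claim about their computational efficiency.

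## Appendix

### Proof of Proposition 1

Put $\beta=\epsilon^{c_0}$ and let $\varphi$ be the $\mathcal N(0,\eta^2)$ density. Given the training input, the outputs are independent and the density of $y_t$ lies below

$$\bar\varphi_t(y)=\max_{|d|\le\beta}\varphi(y-F^\circ(u^t)-d).$$

The integral of $\bar\varphi_t$ is $1+2\beta\varphi(0)\le1+\beta/\eta$.

Draw independent proposals $w_{t,0},w_{t,1},\ldots$ with density proportional to $\bar\varphi_t$. Accept a proposal $w$ with probability $\varphi(w-F(u^t))/\bar\varphi_t(w)$. Let $j_t$ be the first accepted index and put $y_t=w_{t,j_t}$. This reproduces the law of the data, while the inputs and proposals do not involve $F$.

Given the input, the $j_t$ are independent and $\mathbb P\{j_t\ge j\}\le(\beta/\eta)^j$. A vector of $T$ nonnegative integers with sum at least $q$ dominates one of at most $T^q$ such vectors with sum exactly $q$. Hence

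$$\mathbb P\{j_{t-1}+\cdots+j_{t-T}\ge q\text{ for some }1\le t\le N\}\le N(T\beta/\eta)^q.$$

This tends to zero for $q=\lceil CL\rceil$ with $C$ large. Outside this event, every training regressor belongs to

$$\mathcal Z=\{(u^t,w_{t-1,i_1},\ldots,w_{t-T,i_T}):1\le t\le N,\ i_1+\cdots+i_T\le q\}.$$

This set has at most $N(T+1)^q=Ne^{o(L^2)}$ elements.

Now fix the test input $\mathbf u$. Consider the box on which each of the $T$ past test outputs is within $L$ of its mean under $F^\circ$. Under $F^\circ$ the box has probability at least $1/2$. On the box, the ratio of the true density to the nominal one is at least $\exp(-T(L\beta+\beta^2)/\eta^2)\ge1/2$.

Let $\mathcal A\phi(\mathbf u)$ be the average of $\phi(\mathbf u,\cdot)$ under the nominal law conditioned on the box. The operator $\mathcal A$ is linear and does not depend on $F$. By Jensen's inequality, the mean square test error of $\phi$ is at least $\frac14\|\mathcal A\phi-F\|_\mu^2$.

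Define $V_\theta=\operatorname{span}\{\mathcal AK_\theta(\cdot,z):z\in\mathcal Z\}$. With probability at least $15/16$, the mean square test error of $\hat F$ given the data is at most $16\epsilon^2$. Thus, with probability at least $15/16-o(1)$, we have both $\mathcal A\hat F\in V_{\hat\theta}$ and $\|\mathcal A\hat F-F\|_\mu\le8\epsilon$. ■

### Proof of Proposition 2

Schur's test gives $\mathbb E|\langle Z,\phi\rangle|^2\le\Gamma$ for every unit vector $\phi$. Hence $\mathbb E\|\Pi Z\|_\mu^2\le1/32$, and the event $A=\{\|\Pi Z\|_\mu\le1/4\}$ has probability at least $1/2$.

Changing $j$ of the vectors moves $Z$ by at most $2\sqrt{j\beta}$ in norm. The event $A'=\{\|\Pi Z\|_\mu\ge1/2\}$ is therefore at Hamming distance at least $j_0=1/(64\beta)$ from $A$.

Let $d$ be the mean Hamming distance to $A$. The bounded differences inequality [19] bounds the probability of a one-sided deviation $t$ of this distance by $e^{-2t^2/M}$. Consequently

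$$\mathbb P(A)\,\mathbb P(A')\le e^{-2d^2/M}\,e^{-2(j_0-d)_+^2/M}\le e^{-j_0^2/M},$$

which proves the claim. ■

### Proof of Proposition 3

*Step 1: Linearizing the phase.* Let $\ell=\lceil L/a\rceil$ and $\mathbf u=u^0$, and let $x^\circ_t$ be the nominal state. For $k\ge1$ define:

- $Q_k$, the cell containing $(x^\circ_{-k},u_{-k})$;
- $\hat u_k$, the fractional part of $u_{-k}/\delta$;
- $A_k=f^\circ_x(x^\circ_{-k},u_{-k})$;
- $\sigma_k^T$, the first row of $\omega\tau^{s+1}\delta^sA_1\cdots A_{k-1}$.

None of these depends on $g$.

The last $m$ coordinates of $(x^\circ_{-k},u_{-k})$ have a bounded density. This is clear for $m=1$. For $m=n+1$, the nominal system (L) is controllable. Given the older inputs, $(x^\circ_{-k},u_{-k})$ is then an invertible affine image of $u_{-k},\ldots,u_{-k-n}$.

Let $G$ be the set of $\mathbf u$ satisfying two conditions. First, for all $k\le\ell$, the relative position of $(x^\circ_{-k},u_{-k})$ in its cell lies in $[2\tau,1-2\tau]^m$. Second, $u_{-1},\ldots,u_{-\ell}$ lie in distinct grid intervals. Then $\mu(G^c)\le C(\ell\tau+\ell^2\delta)\to0$, and the cells $Q_1,\ldots,Q_\ell$ are distinct on $G$.

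Let $g$ be admissible and let $x_t$ be the state under $f^\circ+g$. Then $\|x_t-x_t^\circ\|\le\sup\|g\|/(1-\rho)\le\tau\delta^s$. On $G$ the perturbed point therefore stays in the part of $Q_k$ where $\chi=1$, so that

$$g(x_{-k},u_{-k})=\tau^{s+1}\delta^s(\zeta_{Q_k}+\hat u_k\xi_{Q_k}),\qquad k\le\ell.$$

Linearizing $f^\circ$ along the nominal trajectory gives

$$x_0-x_0^\circ=\sum_{k=1}^{\ell}A_1\cdots A_{k-1}\,g(x_{-k},u_{-k})+O(\rho^\ell)+O(\delta^{2s}).$$

The last term is absent in case (L), and $\omega\delta^{2s}\to0$ in case (P). Moreover $\omega\rho^\ell\le\omega\epsilon\to0$. For all values of the Gaussian vectors, define

$$Z(\mathbf u)=\mathbf 1_G(\mathbf u)\exp\Big(\mathrm i\omega[x_0^\circ]_1+\mathrm i\sum_{k=1}^\ell\sigma_k^T(\zeta_{Q_k}+\hat u_k\xi_{Q_k})\Big).$$

We have shown that, uniformly over admissible $g$,

$$\|Z-\exp(\mathrm i\omega[x_0]_1)\|_\mu\to0. \tag{11}$$

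*Step 2: The covariance.* For $\mathbf u,\mathbf u'\in G$ we have $|\mathbb EZ(\mathbf u)\overline{Z(\mathbf u')}|=e^{-W/2}$, where $W$ is the variance of the phase difference. It equals the sum of the squared norms of the coefficients of all the $\zeta_Q$ and $\xi_Q$. We claim that

$$\Gamma\le\exp(-(\kappa^\circ-o(1))L^2). \tag{12}$$

In case (L), the $\sigma_k=r^{k-1}\sigma_1$ are constant, and $\log\|\sigma_1\|=(\nu+o(1))L$ with $\nu$ as in (4). Let $k_0$ be the last index with $\|\sigma_k\|\ge L^2$. Then $k_0=(\nu+o(1))L/\log(1/r)\le\ell$.

Suppose that $Q_k\ne Q_k'$ for some $k\le k_0$. The coefficient of $\zeta_{Q_k}$ is then $\sigma_k$, or $\sigma_k-\sigma_j$ for one $j\ne k$. Its norm is at least $(1-r)L^2$. If instead $Q_k=Q_k'$ for all $k\le k_0$, the coefficient of $\xi_{Q_k}$ is $\sigma_k(u_{-k}-u'_{-k})/\delta$. Integrating over $\mathbf u'$ gives

$$\Gamma\le e^{-cL^4}+\prod_{k\le k_0}\frac{C\delta}{\|\sigma_k\|}=\exp\Big(-\frac{\gamma\nu+\nu^2/2+o(1)}{\log(1/r)}L^2\Big).$$

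This is (12) with the stated $\kappa^\circ$.

In case (P), $\|A_k\|\le1$, so the smallest singular value of $A_k$ is at least $|\det A_k|$. Since the input density is bounded, $\mathbb E\log|u_{-k}-z|\ge-C$ for every complex $z$. Conditioning on $x^\circ_{-k}$ and factoring the determinant gives $\mathbb E\log|\det A_k|\ge-C$.

Here $\log\|\sigma_1\|=(1/(3s)+o(1))L$. Take $k_0=\lfloor c_1L\rfloor\le\ell$ with $c_1>0$ small. By the ergodic theorem, $\|\sigma_k\|\ge L^2$ for all $k\le k_0$ on a set of measure tending to one. Intersect $G$ with this set, which preserves (11).

Now $W\ge L^4$ unless each of $Q_1,\ldots,Q_{k_0}$ occurs among $Q_1',\ldots,Q_\ell'$. For fixed $\mathbf u$, that event has probability at most $(C\ell\delta)^{k_0}$. This gives (12) with $\kappa^\circ=c_1\gamma$.

*Step 3: The contradiction.* Suppose that $\mathcal R\le\epsilon^2$ on all the systems in the statement. Their predictors $F_0,F_1,F_2$ are within $\epsilon^{c_0}$ of $F^\circ$ for some fixed $c_0>0$, and

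$$F_1-F_0+\mathrm i(F_2-F_0)=L\epsilon\exp(\mathrm i\omega[x_0]_1). \tag{13}$$

Draw the spaces of Proposition 1 independently of $g$. With probability at least $0.7-o(1)$, the function $g$ is admissible and each $F_j$ is within $8\epsilon$ of some $V_{\theta_j}$. By (11) and (13), the projection of $Z$ onto the complex span of $V_{\theta_0},V_{\theta_1},V_{\theta_2}$ then has norm at least $1/2$.

On the other hand, there are at most $2^{3b}$ such spans. By (12), each has dimension at most $3Ne^{o(L^2)}\le1/(32\Gamma)$. Changing $(\zeta_Q,\xi_Q)$ alters $Z$ only where $Q\in\{Q_1,\ldots,Q_\ell\}$. Given the spaces, Proposition 2 therefore applies with $M\le C\delta^{-m}$ and $\beta=C\ell\delta^m$. It bounds the same probability by

$$2^{3b+1}\exp(-c\,\delta^{-m}/L^2)\to0,$$

a contradiction. ■

### Proof of Proposition 4

Put $\delta=\epsilon^\gamma$, $D=\gamma L$, $I=\lceil L/s\rceil$ and $B=\lceil L/(aJ)\rceil$. Define

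$$\psi(v)=\begin{cases}0,&v\le sD,\\ v-(s-1)D,&v>sD.\end{cases}$$

This function is nondecreasing, satisfies $\psi(v)\le v$ for $v\ge0$, and

$$\frac1a\int_0^I\psi(v)\,dv=\kappa(\gamma)L^2+O(L). \tag{14}$$

Suppose $\gamma>0$. On a cube containing $X'\times[0,1]$, the maps $f$ of the class have a $\delta^s$-net in the supremum norm with at most $\exp(C\delta^{-(n+1)})$ elements, all in the class [17]. Let $\Theta$ be this net, and assign to $f$ a nearest element $\tilde f$. Interpolating between orders $0$ and $s$ gives, on that cube,

$$\|\partial^\alpha(f-\tilde f)\|\le C\delta^{s-|\alpha|},\qquad|\alpha|\le s. \tag{15}$$

For $\gamma=0$, let $\Theta$ be a single point. This proves (i).

For a block of inputs $U=(u_0,\ldots,u_{B-1})\in[0,1]^B$, let $f_U(x)$ be the state reached from $x$. For $1\le j\le s$,

$$\|\partial_x^jf_U\|\le C\rho^B,\qquad\Big\|\frac{d^j}{d\lambda^j}f_{U+\lambda U'}(x)\Big\|\le C\|U'\|_\infty^j. \tag{16}$$

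Both bounds follow by induction on $j$. The $j$th derivative of $x_{i+1}$ equals $f_x$ times that of $x_i$, plus a forcing term. For the first bound, the forcing vanishes if $j=1$. For $j\ge2$ it consists of products of at least two lower derivatives, and so is $O(\rho^{2i})$. For the second bound it is $O(\|U'\|_\infty^j)$.

Say that $\phi\in C^s(X)$ has *level* $w\ge0$ if $|\partial^\alpha\phi|\le e^{w|\alpha|}$ for all $|\alpha|\le s$. Thus $h$ has level zero.

*Preliminary Lemma:* For $0\le v\le I$ there is a space $E_v$ of bounded measurable functions of $U$, depending on $f$ only through $\tilde f$, with

$$\log\dim E_v\le B\psi(v)+CL.$$

For each $f$ there is a linear map $\phi\mapsto\mathcal P_v\phi(U,x)$, defined for $x\in X'$ and piecewise constant in $x$, with $\mathcal P_v\phi(\cdot,x)\in E_v$. If $\phi$ has level $w\le v$, then

$$|\mathcal P_v\phi(U,x)-\phi(f_U(x))|\le Ce^{-s(v-w)}. \tag{17}$$

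*Proof:* Note that $\epsilon\le Ce^{-sv}$. Moving $x$ to a point of an $\epsilon$-net of $X'$ causes an error $O(e^w\epsilon)$, which is allowed by (17). Summing spaces over this net multiplies the dimension by $e^{O(L)}$. It thus suffices to treat a fixed $x$. Divide $[0,1]^B$ into $\lceil e^{\psi(v)}\rceil^B$ equal cubes. We need a space of dimension $e^{O(L)}$ on each cube.

If $\gamma=0$, the cubes have side at most $e^{-v}$. Use the Taylor polynomial in $U$ of degree $s-1$ at the center. These polynomials form a space of dimension at most $(B+1)^s$, and (17) follows from (16).

Let $\gamma>0$. Denote by $x_i$ and $\tilde x_i$ the trajectories of $f$ and $\tilde f$ from $x$, and put $\Delta_i=x_i-\tilde x_i$. Then $\|\Delta_i\|\le C\delta^s$. Differentiating in a direction $U'$ with $\|U'\|_\infty\le1$ gives

$$\dot\Delta_{i+1}=f_x(x_i,u_i)\dot\Delta_i+\big[\nabla f(x_i,u_i)-\nabla\tilde f(\tilde x_i,u_i)\big](\dot{\tilde x}_i,u_i').$$

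The bracket is $O(\delta^{s-1})$, trivially for $s=1$ and by (15) for $s\ge2$. Hence $\|\dot\Delta_i\|\le C\delta^{s-1}$.

Let $\Delta_i^*$ be the value of $\Delta_i$ at the center of the cube. Put $\bar x_i=\tilde x_i+\Delta_i^*$ and $d_i=x_i-\bar x_i$. The two bounds on $\Delta_i$ and the definition of $\psi$ give, on the cube,

$$\|d_i\|\le C\min(e^{-v},\delta^s).$$

Taylor's formula yields

$$\phi(x_B)=\sum_{|\alpha|<s}\frac{\partial^\alpha\phi(\bar x_B)}{\alpha!}\,d_B^\alpha+O(e^{-s(v-w)}). \tag{18}$$

We next approximate the powers $d_B^\alpha$, which is needed only for $s\ge2$. We have $d_0=0$ and

$$d_{i+1}=f(\bar x_i+d_i,u_i)-\tilde f(\tilde x_i,u_i)-\Delta^*_{i+1}.$$

Expanding in $d_i$ gives

$$d_{i+1}=\sum_{|\alpha|<s}(p_{i\alpha}+\beta_{i\alpha})\,d_i^\alpha+O(e^{-sv}). \tag{19}$$

Here $p_{i0}=0$, and $p_{i\alpha}=\partial_x^\alpha\tilde f(\tilde x_i,u_i)/\alpha!$ for $\alpha\ne0$. The $\beta_{i\alpha}$ are the remaining parts of the Taylor coefficients. By (15) they are $O(\delta)$, and on the cube they are $C$-Lipschitz functions of $(\tilde x_i,u_i)$.

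Take a grid of mesh $\epsilon$ in $(\tilde x_i,u_i)$. On each grid cell, replace $\beta_{i\alpha}$ by one of its values there, and call the result $\hat\beta_{i\alpha}$. Let $\hat d_i$ solve (19) from $\hat d_0=0$, with $\hat\beta$ in place of $\beta$ and without the remainder.

The linear part of $d\mapsto\sum_\alpha p_{i\alpha}d^\alpha$ has norm at most $\rho$. There are therefore constants $c_1,c_2\in(0,1)$ with the following property. For all complex $\beta$ with entries of modulus at most $c_2$, the polynomial map in (19) sends the complex ball of radius $c_1$ into itself and has Lipschitz constant at most $(1+\rho)/2$ there. This has two consequences.

First, $\|\hat d_B-d_B\|\le C(e^{-sv}+\epsilon)\le Ce^{-sv}$.

Second, $\hat d_B^\alpha$ is a polynomial in the entries of $\hat\beta$ that is bounded by one on the polydisc of radius $c_2$. Its coefficients are functions of $U$ determined by $\tilde f$ and $x$. Apply Cauchy's estimate on the complex line through $\hat\beta$. The homogeneous part of degree $j$ then has modulus at most $(C\delta)^j$. Truncation at the constant degree $q=\lceil1/\gamma\rceil$ thus costs $O(\epsilon)$.

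Insert these truncations in (18). The coefficients $\partial^\alpha\phi(\bar x_B)$ are $Ce^{sw}$-Lipschitz functions of $\tilde x_B$. Freeze them as well on a grid of mesh $\epsilon$, at attained points chosen independently of $\phi$. The result is linear in $\phi$ and satisfies (17).

It is a linear combination of functions of the following form: a coefficient of a monomial of degree at most $q$, multiplied by at most $q+1$ indicators of grid cells evaluated along the trajectory of $\tilde f$. These functions depend only on $\tilde f$ and $x$. Their number is at most $(CB\epsilon^{-(n+1)})^{q+1}=e^{O(L)}$. This proves the lemma.

*Expansion over one block.* Let $\phi$ have level $w$. Put $w'=(w-aB)_+$ and $\Psi(U,x)=\phi(f_U(x))$. By (16) and the chain rule, $|\partial_x^\alpha\Psi|\le Ce^{w'|\alpha|}$ on $X'$ for $|\alpha|\le s$.

Fix a smooth mollifier on $\mathbb R^n$ that is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\ldots,s-1$. For an integer $i\ge0$ with $w+i\le I$, rescale it to radius $e^{-(w'+i)}$. Let $\Psi_i$ be its convolution in $x$ with $\mathcal P_{w+i}\phi$. Then $\Psi_i(\cdot,x)\in E_{w+i}$, and on $X$

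$$|\partial_x^\alpha(\Psi_i-\Psi)|\le Ce^{-si}e^{(w'+i)|\alpha|},\qquad|\alpha|\le s. \tag{20}$$

To verify this, write $\mathcal P_{w+i}\phi$ as $\Psi$ plus the error in (17). For the error, put the derivatives on the mollifier. For $\Psi$, mollification changes $\partial_x^\alpha\Psi$ by at most $Ce^{sw'}e^{-(s-|\alpha|)(w'+i)}$.

Set $\mathcal S_{w,i}\phi=\Psi_i-\Psi_{i-1}$, with $\Psi_{-1}=0$. By (20), whenever $w+k\le I$,

$$\phi(f_U(x))=\sum_{i=0}^k\mathcal S_{w,i}\phi(U,x)+O(e^{-sk}). \tag{21}$$

For fixed $U$, the $i$th term is $Ce^{-si}$ times a function of level $w'+i$. The operator $\mathcal S_{w,i}$ is linear and maps $C^s(X)$ into $(E_{w+i}+E_{w+i-1})\otimes C^s(X)$. The second summand is omitted when $i=0$.

*Iteration.* Split the last $JB$ inputs into blocks $U_1,\ldots,U_J$, the most recent first. Since $\rho^{JB}\le\epsilon$,

$$F=h\circ f_{U_1}\circ\cdots\circ f_{U_J}(0)+O(\epsilon).$$

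Apply (21) to $h$ and $U_1$. Then apply it to each resulting term and $U_2$, holding $U_1$ fixed, and continue through the blocks. At step $j$ take $k=I-(i_1+\cdots+i_{j-1})$. Along a path $(i_1,\ldots,i_J)$, the levels $w_j$ and the indices $v_j$ of the spaces are

$$w_0=0,\qquad v_j=w_{j-1}+i_j,\qquad w_j=(w_{j-1}-aB)_++i_j.$$

In particular $v_j\le i_1+\cdots+i_j\le I$, so (21) applies at every step. Each remainder is at most $C^Je^{-sI}$, and there are at most $J(I+1)^J$ of them. The total error is $O(L^J\epsilon)$.

The operators are linear, so later steps preserve the spaces in which the earlier blocks lie. The term of a path therefore belongs to $\bigotimes_j(E_{v_j}+E_{v_j-1})$. Let $V_{\tilde f}$ be the sum of these tensor products over all paths. This proves (iii), and

$$\log\dim V_{\tilde f}\le CL+\max_{\rm paths}\ B\sum_{j=1}^J\psi(v_j). \tag{22}$$

*Counting dimensions.* Suppose that $w_j\ge\lambda\ge aB$ for $k$ indices $j$. Each of the first $k-1$ is followed by a subtraction of $aB$, while all the increments add up to at most $I$. Hence $\lambda\le I-(k-1)aB$. Since $v_j\le w_j+aB$, the $k$th largest of the $v_j$ is at most

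$$\max\{2aB,\ I-(k-2)aB\}.$$

Bound the two largest by $I$ and compare the others with an integral. This gives

$$B\sum_j\psi(v_j)\le2BI+2aJB^2+\frac1a\int_0^I\psi.$$

Since $2BI+2aJB^2\le4L^2/(aJ)+O(L)$, the first part of (ii) follows from (14) and (22). If $\gamma>1/s^2$, then $\psi$ vanishes on $[0,I]$ for small $\epsilon$, and (22) gives the second part. ■

### Proof of Proposition 5

By Markov's inequality, the truncation in step (i) affects a set of measure at most $\epsilon^2$. After truncation, $\|w^T\phi_\theta\|_\mu\le\|w\|$ for all $w$. Since $|F|\le1$, there is $F^*=w_*^T\phi_{\theta_*}$ with

$$\|w_*\|\le2,\qquad|F^*|\le2\ \text{ a.e.},\qquad\|F^*-F\|_\mu^2\le2\epsilon^2.$$

Let $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ be the empirical norm and inner product, normalized by $N$. The ridge regression identity reads

$$\frac{\eta^2}N\,y^TS_\theta^{-1}y=\min_w\big\{\|y-w^T\phi_\theta\|_N^2+\epsilon^2\|w\|^2\big\},$$

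and the minimizer $\hat w$ for $\hat\theta$ gives $\hat F=\hat w^T\phi_{\hat\theta}$. Bounding the log-determinant by a trace gives $0\le\log\det(S_\theta/\eta^2)\le p/\epsilon^4$. Comparing $\hat\theta$ with $\theta_*$ and using (10), we obtain

$$\|\hat F-F\|_N^2+\epsilon^2\|\hat w\|^2\le\|F^*-F\|_N^2+5\epsilon^2+2\langle e,\hat F-F^*\rangle_N.$$

Let $\Pi_\theta$ project $\mathbb R^N$ onto the span of the sampled components of $\varphi_\theta=(\phi_\theta,F^*)$. The last term above is at most

$$4\max_\theta\|\Pi_\theta e\|_N^2+\tfrac12\|\hat F-F\|_N^2+\tfrac12\|F^*-F\|_N^2.$$

Given the input, each $N\|\Pi_\theta e\|_N^2/\eta^2$ is chi-square with at most $p+1$ degrees of freedom. The maximum therefore has expectation at most $C(p+b)/N\le C\epsilon^2$. It follows that

$$\mathbb E\big[\|\hat F-F^*\|_N^2+\epsilon^2\|\hat w\|^2\big]\le C\epsilon^2. \tag{23}$$

It remains to pass to the test error. We have $\|\varphi_\theta\|^2\le H:=5p/\epsilon^2$ and $\|\mathbb E\varphi_\theta\varphi_\theta^T\|\le5$. For $N'$ independent copies and $t\le1$, the matrix Bernstein inequality [20] bounds the probability that the empirical second-moment matrix deviates by more than $t$ in norm by $2(p+1)e^{-cN't^2/H}$.

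The samples within each residue class modulo $\ell$ are independent. Take $t=\epsilon^2$ and a union bound over the classes and over $\theta$. By (10), outside an input event of probability at most $\epsilon^4$,

$$\|\hat F-F^*\|_\mu^2\le\|\hat F-F^*\|_N^2+\epsilon^2(\|\hat w\|^2+1).$$

On the exceptional event use $\|\hat F\|_\mu^2\le\|\hat w\|^2\le\|y\|_N^2/\epsilon^2$. Given the input, the right side has mean at most $(1+\eta^2)/\epsilon^2$. Together with (23), this gives $\mathcal R\le C\epsilon^2$. ■

### Proof of Theorem 1 and Corollary 1

The lower bound is trivial for $\gamma\ge1/s^2$. Otherwise, apply Proposition 3 in case (L) with $m=n+1$ and an exponent $\gamma'\in(\gamma,1/s^2)$. Its condition on $b$ holds for small $\epsilon$. Hence

$$\liminf\frac{\log N^*}{L^2}\ge\kappa(\gamma')\frac{\log\rho}{\log r}.$$

Let $\gamma'\downarrow\gamma$ and $r\uparrow\rho$.

For the upper bound take $\gamma'\in(0,\gamma)$, or $\gamma'=0$ if $\gamma=0$. Apply Proposition 4 with exponent $\gamma'$ and with $\epsilon L^{-J-1}$ in place of $\epsilon$. The resulting family fits within $b$ bits and has approximation error $o(\epsilon)$. Apply Proposition 5 with a small constant multiple of $\epsilon$. It gives $\mathcal R\le\epsilon^2$ on $\Sigma$ for every $N$ such that

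$$\log N\ge\Big(\kappa(\gamma')+\frac4{aJ}+o(1)\Big)L^2.$$

Let $\gamma'\to\gamma$ and $J\to\infty$ to obtain (5). If $\gamma>1/s^2$, choose $\gamma'>1/s^2$. Then the right side of (10) is polynomial in $1/\epsilon$.

For the corollary, use these two bounds with $\gamma=0$ and $L=(1\pm\iota)s\sqrt{2a\log N}$, and let $\iota\downarrow0$. ■

### Proof of Theorem 2

Let $\mathcal E_j$ be the set of systems for which $\mathcal R\le N^{-2/j}$ for all $N\ge j$. Every system with a polynomial rate belongs to some $\mathcal E_j$. We show that each $\mathcal E_j$ is closed and has empty interior.

Write $\mathcal R$ as an integral with respect to the law of the inputs and Lebesgue measure on the finitely many outputs involved. The integrand is nonnegative and depends continuously on the system. By Fatou's lemma $\mathcal R$ is lower semicontinuous, so $\mathcal E_j$ is closed.

Nominal systems of type (P) are dense in $\Sigma$. Indeed, given $(f,h)$, first multiply it by a number $\lambda<1$ close to one. Approximate $\lambda f$ in $C^s$, on a compact neighborhood of $X\times[0,1]$, by a polynomial map. Add $tu^dx$, where $d$ exceeds the degree of that map and $t\ne0$ is small. The determinant of the state Jacobian now has leading term $t^nu^{dn}$. Finally, join this map to $\lambda f$ outside $X\times[0,1]$ with a fixed smooth cutoff. For a sufficiently close approximation, the resulting pair lies in $\lambda'\Sigma$ with $\lambda'<1$.

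Fix such a nominal system and put $\epsilon=N^{-1/j}$. Then $\log N=o(L^2)$ and $1+b_N+T_N=\epsilon^{-o(1)}$. For large $N$, Proposition 3 gives a system with $\mathcal R>N^{-2/j}$ at $C^s$ distance $O(1/L)$ from the nominal one. The complement of $\mathcal E_j$ is therefore dense. ■

## References

[1] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Upper Saddle River, NJ: Prentice Hall, 1999.

[2] G. Pillonetto and G. De Nicolao, "A new kernel-based approach for linear system identification," *Automatica*, vol. 46, no. 1, pp. 81–93, 2010.

[3] G. Pillonetto, M. H. Quang, and A. Chiuso, "A new kernel-based approach for nonlinear system identification," *IEEE Trans. Automat. Contr.*, vol. 56, no. 12, pp. 2825–2840, 2011.

[4] I. Leontaritis and S. Billings, "Input-output parametric models for non-linear systems part II: Stochastic non-linear systems," *Int. J. Contr.*, vol. 41, no. 2, pp. 329–344, 1985.

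[5] G. Pillonetto, "System identification using kernel-based regularization: New insights on stability and consistency issues," *Automatica*, vol. 93, pp. 321–332, 2018.

[6] I. Ziemann, H. Sandberg, and N. Matni, "Single trajectory nonparametric learning of nonlinear dynamics," in *Proc. Conf. Learning Theory*, 2022.

[7] S. Boyd and L. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, no. 11, pp. 1150–1161, 1985.

[8] Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250, 2024.

[9] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, pp. 930–945, 1993.

[10] V. Kůrková and M. Sanguineti, "Comparison of worst case errors in linear and neural network approximation," *IEEE Trans. Inf. Theory*, vol. 48, no. 1, pp. 264–275, 2002.

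[11] P. Kamath, O. Montasser, and N. Srebro, "Approximate is good enough: Probabilistic variants of dimensional and margin complexity," in *Proc. Conf. Learning Theory*, 2020.

[12] A. Ganguli and E. Constantinescu, "A function-space dichotomy for compositional learning: Exponential sub-optimality of the neural tangent kernel," arXiv:2607.06382, 2026.

[13] M. Giordano, K. Ray, and J. Schmidt-Hieber, "On the inability of Gaussian process regression to optimally learn compositional functions," in *Adv. Neural Inf. Process. Syst.*, 2022.

[14] V. N. Temlyakov, "Nonlinear Kolmogorov widths," *Math. Notes*, vol. 63, pp. 785–795, 1998.

[15] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 438–449, 2010.

[16] D. Dũng, V. Temlyakov, and T. Ullrich, *Hyperbolic Cross Approximation*. Cham, Switzerland: Birkhäuser, 2018.

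[17] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[18] C. A. Micchelli and M. Pontil, "Learning the kernel function via regularization," *J. Machine Learning Res.*, vol. 6, pp. 1099–1125, 2005.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge, U.K.: Cambridge Univ. Press, 1989, pp. 148–188.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
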